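# How Fast Can Clusterable Data Be Clustered? – Smaller Exponents for Center Perturbation Clusterability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of clustering data whose optimal clustering tolerates small movements of its centers. Ackerman and Ben-David showed that if moving the $k$ centers by $rad(X)/\sqrt{\ell}$ raises the loss by a factor of at most $1+\delta$, then a $(1+\delta)$-approximate clustering of $n$ points can be found among $n^{k\ell}$ candidates, whatever the loss function.

Under the same hypothesis, we give a randomized algorithm that reduces the exponent from $k\ell$ to $k(\lfloor \ell/2\rfloor+2)$. For two clusters it reduces $2\ell$ to $\lfloor \ell/2\rfloor+3$. The proof asymptotically halves the exponent in Maurey's bound for covering a convex hull.

When the movements leave the optimal clustering unchanged, the improvement is quadratic: *a deterministic algorithm finds the optimum among $n^{O(k\sqrt{\ell})}$ candidates*.

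Both exponents are optimal up to constant factors for algorithms that access the loss by evaluating it. A reduction from Clique gives a matching conditional bound on the second exponent for $k$-means itself.

## 1. INTRODUCTION

Optimal clustering is hard in the worst case, and one would like to know how much easier it becomes when the data has a pronounced cluster structure. An early and very general answer is due to Ackerman and Ben-David [1]. Their notion of *center perturbation (CP) clusterability* asks that the optimal clustering remain nearly optimal when its centers move slightly. For such data, they give a polynomial-time algorithm that works in every dimension and for every loss with center-based optima.

The degree of the polynomial is about $k\ell$, where $1/\sqrt{\ell}$ is the tolerated movement relative to the radius of the data. We lower this degree and determine how far it can be lowered, up to constant factors. In the table, an entry $E$ means that order $n^E$ clusterings are evaluated, for fixed $k$ and $\ell$. The $o(1)$ terms vanish as $\ell$ grows. *Stable* means that the movements do not change the optimal clustering.

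| Hypothesis | Bound of [1] | New upper bound | New lower bound |
|---|---|---|---|
| CP clusterable | $k\ell$ | $k(\lfloor \ell/2\rfloor+2)$ | $(1-o(1))(k-1)\ell/e$, for $\delta>0$ |
| CP clusterable, $k=2$ | $2\ell$ | $\lfloor \ell/2\rfloor+3$ | $(1-o(1))\ell/e$, for $\delta>0$ |
| Stable | $k\ell$ | $k(2.5\sqrt{\ell}+1)$ | $(k-1)\lfloor(\sqrt{\ell}-2)/4\rfloor$ |

All three new algorithms have strictly smaller exponents once $\ell\ge 8$. The first two are randomized, and the third is deterministic.

Sections 2 and 3 give the definitions and earlier results. Section 4 relates stability to a perturbation of distances. The algorithms appear in Section 5 and the lower bounds in Section 6.

## 2. FRAMEWORK AND DEFINITIONS

Let $X\subseteq\mathbf{R}^m$ have $n$ points. We write $conv(X)$ for its convex hull and $rad(X)$ for the radius of its smallest enclosing ball. A *clustering* is a partition of $X$ into non-empty sets, and a *$k$-clustering* has exactly $k$ of them. A loss $\mathcal{L}$ assigns a non-negative number to each clustering with at most $k$ clusters. Its minimum over $k$-clusterings is $OPT_{\mathcal{L},k}(X)$.

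A tuple of centers $c=(c_1,\dots,c_k)$ *induces* every clustering that can be obtained by sending each point to a nearest center and discarding empty clusters. A tuple $c'$ is an *$\epsilon$-perturbation* of $c$ if $\|c_i-c'_i\|\le\epsilon$ for all $i$.

**DEFINITION 1 (CENTER PERTURBATION CLUSTERABILITY).** *$X$ is $(\epsilon,\delta)$-CP clusterable for $k$ if some $c\in conv(X)^k$ induces an optimal $k$-clustering, and every clustering induced by an $\epsilon$-perturbation of $c$ has loss at most $(1+\delta)OPT_{\mathcal{L},k}(X)$.*

This is the property that the proof in [1] uses. The wording there differs in two respects.

- It describes centers as data points. In that case, trying all $n^k$ tuples would already solve the problem. The algorithm and proof of [1] work with centers in $conv(X)$, as $k$-means requires.
- It imposes the condition on all optimal clusterings and all choices of their centers. That hypothesis is stronger, so our upper bounds hold under it too. Our lower bounds refer to Definition 1.

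Throughout, $k\ge2$ and $\ell\ge1$ are integers, and the constants in our upper bounds on running time may depend on them. Operations on real numbers, including elementary functions and Gaussian sampling, have unit cost. As in [1], forming a clustering and evaluating its loss is charged $O(kmn)$ operations. We assume that the smallest enclosing ball has been computed, which takes one convex quadratic program.

## 3. PREVIOUS WORK

### 3.1 Clustering under center perturbations

The result we improve is the following.

**THEOREM 1** (ACKERMAN AND BEN-DAVID [1]). *If $X$ is $(rad(X)/\sqrt{\ell},\delta)$-CP clusterable for $k$, then a clustering with at most $k$ clusters and loss at most $(1+\delta)OPT_{\mathcal{L},k}(X)$ can be found in time $O(mn^{k\ell+1})$.*

The algorithm follows Ben-David, Eiron and Simon [4]. It tries all averages of $\ell$ data points as centers, and relies on the next fact.

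**THEOREM 2** (MAUREY, see [12]). *For every integer $t\ge1$, each point of $conv(X)$ is within $rad(X)/\sqrt{t}$ of an average of $t$ points of $X$, with repetitions allowed.*

Ben-David's survey [3] presents Theorem 1 in its exact form, where perturbations preserve the optimum, and notes that the degree is impractically high. We know of no earlier improvement of the exponent for general losses.

### 3.2 Special losses and related assumptions

For $k$-means and fixed $\delta>0$, approximation schemes [9, 10] are faster than any of these algorithms and need no clusterability. They do not find exact optima or handle arbitrary losses.

Dutta, Vijayaraghavan and Wang [7] perturb the points rather than the centers, on the scale of the distance between the means. They solve 2-means in time $mn^{\mathrm{poly}(1/\epsilon)}$ by enumerating perceptron updates. Deshpande, Louis and Singh [6] assume that every point is closer to its own mean than to the others by a factor $\alpha>1$. For balanced clusters and fixed parameters, they obtain time linear in $nm$. We discuss their statement about unbalanced clusters in Section 6.3. Our results need neither balance nor centers that are means.

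### 3.3 Sources of the techniques

Section 5.1 reweights the data by a random exponential tilt, as in Eldan's stochastic localization [8]. It was guided by the links between Gaussian processes and rate-distortion theory, for which see Liu [11]. It also uses classical stratified sampling.

Section 5.2 follows a Maurey approximation with perceptron-style corrections. Such a composition of two approximations is the idea behind the multiplicativity of entropy numbers [5]. For an arbitrary point of a high-dimensional unit ball, encoding its inner products with $n$ given unit vectors to a fixed accuracy $\epsilon$ can take order $\epsilon^{-2}\log n$ bits [2]. We need only order $\epsilon^{-1}\log n$ bits per center because the centers lie in $conv(X)$.

## 4. STABILITY AND DISTANCE PERTURBATION

**DEFINITION 2 (STABILITY).** *$X$ is $\epsilon$-stable for $k$ if some $c\in conv(X)^k$ induces an optimal $k$-clustering $C$, and no $\epsilon$-perturbation of $c$ induces any other clustering.*

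This corresponds to $(\epsilon,0)$-$\mathcal{D}$-CP clusterability in [1]. An $(\epsilon,\delta)$-CP clusterable set is $\epsilon$-stable whenever only one clustering has loss at most $(1+\delta)OPT_{\mathcal{L},k}(X)$. In particular, this covers $\delta=0$ with a unique optimum.

Our second algorithm needs less than stability. Imagine that each distance between a point and a center is changed separately, by at most $\epsilon$.

**DEFINITION 3 (DISTANCE PERTURBATION CLUSTERABILITY).** *$X$ is $(\epsilon,\delta)$-DP clusterable for $k$ if some $c\in conv(X)^k$ induces an optimal $k$-clustering, and every way of assigning each $x\in X$ to a center $c_i$ with*
$$\|x-c_i\|\le\min_j\|x-c_j\|+2\epsilon$$
*gives a clustering of loss at most $(1+\delta)OPT_{\mathcal{L},k}(X)$.*

By the triangle inequality, DP clusterability implies CP clusterability with the same parameters. The next lemma shows that $\epsilon$-stability implies $(\epsilon,0)$-DP clusterability.

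**LEMMA 1.** *Let $c$ induce the $k$-clustering $C=\{X_1,\dots,X_k\}$, with $X_i$ assigned to $c_i$. No $\epsilon$-perturbation of $c$ induces another clustering if and only if*
$$\|x-c_j\|>\|x-c_i\|+2\epsilon\qquad\text{for all } i\ne j \text{ and } x\in X_i.$$

**PROOF.** The condition is sufficient by the triangle inequality. Suppose that it fails for $x,i,j$. Continuously move $c_i$ away from $x$ and $c_j$ toward $x$, each by $\epsilon$, stopping $c_j$ if it reaches $x$. At the end, $x$ is at least as close to center $j$ as to center $i$.

Consider the first moment at which some point $y$ has a nearest center other than its own. At that moment, every point's own center is still among its nearest. Reassigning $y$ alone therefore gives an induced clustering. It differs from $C$, because $y$ joins another non-empty cluster. $\square$

## 5. FASTER CLUSTERING OF WELL-CLUSTERABLE DATA

In this section we choose coordinates so that the smallest ball enclosing $X$ is the unit ball.

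### 5.1 Center perturbation

We first improve Theorem 1 without changing its hypothesis.

**THEOREM 3.** *Let $X$ be $(rad(X)/\sqrt{\ell},\delta)$-CP clusterable for $k$, for any loss $\mathcal{L}$ and any $\delta\ge0$. A randomized algorithm finds, with probability at least $0.99$, a clustering $C$ with at most $k$ clusters and*
$$\mathcal{L}(C)\le(1+\delta)OPT_{\mathcal{L},k}(X),$$
*in time $O(mn^{k(\lfloor \ell/2\rfloor+2)+1})$. For $k=2$, time $O(mn^{\lfloor \ell/2\rfloor+4})$ suffices.*

For $h\in\mathbf{R}^m$, define a distribution on $X$ and its mean by
$$\nu_h(x)=\frac{e^{\langle h,x\rangle}}{\sum_{y\in X}e^{\langle h,y\rangle}},\qquad g(h)=\sum_{x\in X}\nu_h(x)\,x .$$

The algorithm of [1] guesses $\ell$ data points for each center. We guess about half as many, drawing them from $\nu_h$ for a random $h$. A tilt that makes the right guesses likely tends to have its mean $g(h)$ near the center. This supplies a second estimate of the center at almost no cost, and averaging the two estimates roughly halves the squared error.

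**ALGORITHM 1.** *Clustering with tilted samples*

*INPUT: $X$, $k$, $\ell$. Put $\beta=\lfloor \ell/2\rfloor+1$.*

*OUTPUT: A clustering of $X$ with at most $k$ clusters.*

1. Generate $N=\lceil(\beta+1)n^{\beta+1}\ln(100k)\rceil$ independent *candidates*, each as follows.
   - (a) Draw a standard Gaussian vector $\xi\in\mathbf{R}^m$ and an independent exponential variable $\tau$ with mean $2$. Put $h=\sqrt{\tau}\,\xi$.
   - (b) Independently draw $x_1,\dots,x_{\beta-1}$ from $\nu_h$, and $x_\beta$ uniformly from $X$.
   - (c) The candidate is $z=\frac12\big(g(h)+\frac1\beta\sum_{j=1}^{\beta}x_j\big)$.
2. For each $k$-tuple of candidates, evaluate a clustering that it induces.
3. Return the evaluated clustering of least loss.

For the next three lemmas, fix one point $c\in conv(X)$. Write $c=\sum_x\mu(x)x$ for a distribution $\mu$ on $X$, and let
$$F(h)=\prod_{x\in X}\nu_h(x)^{\beta\mu(x)},\qquad H=\Big\{h:\ \|g(h)-c\|^2\le\frac{\beta+1}{\beta^2}\Big\}.$$

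**LEMMA 2.** *For $h$ drawn as in step 1(a), $\;\mathbf{E}[F(h)\mathbf{1}_H(h)]\ge n^{-\beta}/(\beta+1)$.*

**PROOF.** Let $\varphi(h)=\ln\sum_{y}e^{\langle h,y\rangle}$, so that $F(h)=\exp(\beta(\langle h,c\rangle-\varphi(h)))$. We have $\nabla\varphi=g$, and the Laplacian of $\varphi$ is
$$\Delta\varphi(h)=\sum_x\nu_h(x)\|x\|^2-\|g(h)\|^2\le1 .$$
Hence
$$\Delta F=F\,\big(\beta^2\|g-c\|^2-\beta\Delta\varphi\big)\ \ge\ F\,\big(\beta^2\|g-c\|^2-\beta\big).\tag{1}$$

The function $F$ is smooth and takes values in $(0,1]$, and its first and second derivatives are bounded. So $u(t)=\mathbf{E}F(\sqrt t\,\xi)$ satisfies the heat equation identity $u'(t)=\frac12\mathbf{E}\Delta F(\sqrt t\,\xi)$. Since $\tau$ has density $\frac12e^{-t/2}$, integration by parts gives
$$\mathbf{E}\Delta F(h)=\int_0^\infty e^{-t/2}u'(t)\,dt=-F(0)+\mathbf{E}F(h).$$
Now $F(0)=n^{-\beta}$. Using (1),
$$n^{-\beta}=\mathbf{E}[F(h)-\Delta F(h)]\le\mathbf{E}\Big[F(h)\big(1+\beta-\beta^2\|g(h)-c\|^2\big)\Big].$$
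The factor in parentheses is negative outside $H$ and at most $\beta+1$ on $H$. $\square$

**LEMMA 3.** *For every $h\in H$ there are $x_1,\dots,x_\beta\in X$ such that $\prod_{j<\beta}\nu_h(x_j)\ge F(h)$ and the point $z$ of step 1(c) satisfies*
$$\|z-c\|^2\le\frac{2\beta+1}{4\beta^2}.$$

**PROOF.** Order $X$ by non-increasing $\nu_h$. In this order, give each $x$ a subinterval of $[0,1)$ of length $\mu(x)$. Let $Q(t)$ be the point whose interval contains $t$. Draw independent $U_j$, uniform on $[\frac{j-1}{\beta},\frac j\beta)$, and put $x_j=Q(U_j)$.

The function $\ln\nu_h(Q(t))$ is non-increasing and non-positive. For *every* outcome, therefore,
$$\sum_{j=1}^{\beta-1}\ln\nu_h(x_j)\ \ge\ \sum_{j=1}^{\beta-1}\beta\int_{j/\beta}^{(j+1)/\beta}\ln\nu_h(Q(t))\,dt\ \ge\ \beta\int_0^1\ln\nu_h(Q(t))\,dt=\ln F(h).$$

The average $\bar x=\frac1\beta\sum_jx_j$ has expectation $c$. The $x_j$ are independent and have norm at most $1$, so $\mathbf{E}\|\bar x-c\|^2\le1/\beta$. Consequently
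$$\mathbf{E}\|z-c\|^2=\tfrac14\|g(h)-c\|^2+\tfrac14\mathbf{E}\|\bar x-c\|^2\le\frac14\Big(\frac{\beta+1}{\beta^2}+\frac1\beta\Big)=\frac{2\beta+1}{4\beta^2}.$$
Some outcome has error at most this expectation. $\square$

**LEMMA 4.** *With probability at least $n^{-\beta-1}/(\beta+1)$, a candidate $z$ satisfies*
$$\|z-c\|^2\le\frac{2\beta+1}{4\beta^2}<\frac1\ell .$$

**PROOF.** Given $h\in H$, step 1(b) produces the sequence of Lemma 3 with probability at least $F(h)/n$. Average over $h$ and apply Lemma 2. The strict inequality holds because $\ell\le2\beta-1$ and $(2\beta+1)(2\beta-1)<4\beta^2$. $\square$

*Proof of Theorem 3*

**PROOF.** Let $(c_1,\dots,c_k)$ be as in Definition 1. By Lemma 4 and the choice of $N$, the probability that no candidate lies within $1/\sqrt{\ell}$ of a given $c_i$ is at most $1/(100k)$. Thus, with probability at least $0.99$, some tuple of candidates is a $(1/\sqrt{\ell})$-perturbation of the centers. The clustering evaluated for that tuple has loss at most $(1+\delta)OPT_{\mathcal{L},k}(X)$, and the output is no worse. Generating a candidate takes time $O(mn)$, so the total time is $O(mnN^k)$.

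For $k=2$, put $p=(c_1+c_2)/2$ and $w=(c_1-c_2)/2$. Then $w$ lies in the convex hull of $X\cup(-X)$, a set of at most $2n$ points in the unit ball. Run step 1 on that set. With probability at least $0.99$, one of its $O(n^{\beta+1})$ candidates $z$ is within $1/\sqrt{\ell}$ of $w$.

The pair $(p+z,p-z)$ is then a $(1/\sqrt{\ell})$-perturbation of $(c_1,c_2)$. It induces the split of $X$ into $\{x:\langle x,z\rangle\ge\langle p,z\rangle\}$ and the remaining points. We do not need to know $p$: for each candidate $z$, sort $X$ by $\langle x,z\rangle$ and evaluate every split into a prefix and a suffix. This makes $O(n^{\beta+2})$ evaluations. $\square$

Repeating the algorithm and keeping the best output reduces the failure probability exponentially. The same argument improves the covering bound $n^{\ell}$ given by Theorem 2.

**COROLLARY 1.** *For fixed $\ell$, and in every dimension, $conv(X)$ can be covered by $O(n^{\lfloor \ell/2\rfloor+2}\log n)$ balls of radius $rad(X)/\sqrt{\ell}$.*

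**PROOF.** Let $r=\sqrt{2\beta+1}/(2\beta)$ and $\gamma=1/\sqrt{\ell}-r>0$. Theorem 2 gives a $\gamma$-net inside $conv(X)$ with at most $n^{\lceil\gamma^{-2}\rceil}$ points. By Lemma 4 and a union bound, $O(n^{\beta+1}\log n)$ candidates come within $r$ of every net point with positive probability. $\square$

### 5.2 Distance perturbation and stable data

Under Definition 3 it suffices to approximate the distances from the centers to the data. This is much cheaper than locating the centers.

**THEOREM 4.** *Let $X$ be $(rad(X)/\sqrt{\ell},\delta)$-DP clusterable for $k$, for any loss $\mathcal{L}$ and any $\delta\ge0$. Put $t=\lceil\frac54\sqrt{\ell}\,\rceil$. A deterministic algorithm finds a clustering with at most $k$ clusters and loss at most $(1+\delta)OPT_{\mathcal{L},k}(X)$ in time $O(mn^{k(2t-1)+1})$.*

*In particular, if $X$ is $(rad(X)/\sqrt{\ell})$-stable, then loss $OPT_{\mathcal{L},k}(X)$ or less is achieved in time $O(mn^{k(2.5\sqrt{\ell}+1)+1})$.*

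A *walk* starts at an average of $t$ points of $X$ and makes at most $t-1$ steps. Each step has length $1/t$ and goes directly toward or away from a data point other than the current position.

A *sketch* is a pair $(z,\rho)$, where $z$ is the end of a walk and $\rho\in[0,1/\sqrt t]$ is a multiple of $1/(12t)$. It defines a distance estimate
$$D_{z,\rho}(x)=\sqrt{\|x-z\|^2+\rho^2}.$$

**ALGORITHM 2.** *Clustering with distance sketches*

*INPUT: $X$, $k$, $\ell$.*

*OUTPUT: A clustering of $X$ with at most $k$ clusters.*

1. List all sketches.
2. For each $k$-tuple of sketches, assign every point to a sketch with the smallest estimate, and evaluate the resulting clustering.
3. Return the evaluated clustering of least loss.

We show that some walk ends with an error vector that has a small component in the direction of every data point. Such an error affects the distances almost as an extra orthogonal coordinate would, and $\rho$ accounts for that coordinate.

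**LEMMA 5.** *For every $c\in conv(X)$, some walk ends at a point $z$ with $\|z-c\|\le1/\sqrt t$ and*
$$|\langle x-z,\,c-z\rangle|\le\|x-z\|/t\qquad\text{for all }x\in X.\tag{2}$$

**PROOF.** By Theorem 2, we can start with $\|z-c\|^2\le1/t$. If (2) fails at $x$, then one of the unit vectors $v=\pm(x-z)/\|x-z\|$ has $\langle v,c-z\rangle>1/t$. Step to $z+v/t$. Then
$$\|z+v/t-c\|^2=\|z-c\|^2-\tfrac2t\langle v,c-z\rangle+\tfrac1{t^2}<\|z-c\|^2-\tfrac1{t^2}.$$
After $t$ such steps the squared distance would be negative. So (2) holds after at most $t-1$ steps. $\square$

**LEMMA 6.** *For every $c\in conv(X)$, some sketch satisfies*
$$-\frac{13}{12t}\le D_{z,\rho}(x)-\|x-c\|\le\frac{\sqrt2}{t}\qquad\text{for all }x\in X.$$

**PROOF.** Take $z$ from Lemma 5, and first use the unrounded value $\rho^*=\|z-c\|$. If $x=z$, the estimate is exact.

Otherwise put $r=\|x-z\|$ and $a=\langle x-z,c-z\rangle/r$, and define $b\ge0$ by $a^2+b^2=(\rho^*)^2$. By (2), $|a|\le1/t$. In terms of norms in $\mathbf{R}^3$,
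$$\|x-c\|=\|(r-a,0,b)\|,\qquad D_{z,\rho^*}(x)=\|(r,a,b)\| .$$
The triangle inequality gives $D_{z,\rho^*}(x)\le\|x-c\|+\sqrt2|a|$. It also gives $D_{z,\rho^*}(x)\ge\|(r,0,b)\|\ge\|x-c\|-|a|$. Rounding $\rho^*$ down to a multiple of $1/(12t)$ lowers each estimate by at most $1/(12t)$. $\square$

*Proof of Theorem 4*

**PROOF.** Let $(c_1,\dots,c_k)$ be as in Definition 3, and let $D_1,\dots,D_k$ be the estimates provided by Lemma 6. If this tuple assigns $x$ to index $i$, then for every $j$,
$$\|x-c_i\|\le D_i(x)+\frac{13}{12t}\le D_j(x)+\frac{13}{12t}\le\|x-c_j\|+\frac{13/12+\sqrt2}{t}.$$
The last term is less than $2.5/t\le2/\sqrt{\ell}$. So the resulting clustering has loss at most $(1+\delta)OPT_{\mathcal{L},k}(X)$.

There are at most $n^t(2n+1)^{t-1}(12\sqrt t+1)$ sketches, which gives the running time. The statement about stable data follows from Lemma 1 and $2t-1<2.5\sqrt{\ell}+1$. $\square$

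## 6. LOWER BOUNDS

The algorithms above, like that of [1], are *black-box*: they know $X$ and the parameters, and learn about $\mathcal{L}$ only by evaluating clusterings. We first bound all black-box algorithms, including adaptive and randomized ones. We then turn to $k$-means.

**LEMMA 7.** *Fix $X$. Consider a random loss with $OPT_{\mathcal{L},k}(X)=1$ that equals $2+\delta$ outside a random set of "good" clusterings. Suppose that each fixed clustering is good with probability at most $p$. A black-box algorithm that achieves loss at most $1+\delta$ with probability at least $1/2$ must make at least $1/(2p)-1$ evaluations in the worst case.*

**PROOF.** Suppose that the algorithm makes at most $Q$ evaluations. Fix its random choices and answer every evaluation with $2+\delta$. This run names at most $Q+1$ clusterings, counting the output. Unless one of them is good, the true run is identical and fails. The success probability is thus at most $(Q+1)p$. $\square$

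### 6.1 Center perturbation

In the full generality of Theorem 1, the exponent must remain linear in $\ell$.

**THEOREM 5.** *Fix $k\ge2$, $\delta>0$ and $\gamma>0$. For every sufficiently large $\ell$ there are arbitrarily large data sets $X$ with the following property. Suppose that a black-box algorithm finds a $(1+\delta)$-approximation with probability at least $1/2$, for every loss under which $X$ is $(rad(X)/\sqrt{\ell},\delta)$-CP clusterable for $k$. Then it makes at least $n^{(1-\gamma)(k-1)\ell/e}$ evaluations in the worst case.*

We use a covering theorem of Wyner [13]. For fixed $\rho\in(0,1)$ and $d\to\infty$, the unit sphere of $\mathbf{R}^d$ contains a set $Y$ with
$$\ln|Y|\le-\tfrac d2\ln(1-\rho^2)+o(d)$$
such that every unit vector has inner product at least $\rho$ with some $y\in Y$. Consequently, $conv(Y)$ contains the ball of radius $\rho$ about the origin.

*Proof of Theorem 5*

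**PROOF.** Put $a=\ell^{-1/4}$, $\epsilon=\sqrt{(1+a^2)/\ell}$ and $\rho=\sqrt e\,\epsilon$. Take $\ell$ so large that $\epsilon<a/24$, and then take $d$ large.

*The data.* We work in $\mathbf{R}^k\times\mathbf{R}^d$, with standard bases $e_1,\dots,e_k$ and $f_1,\dots,f_d$. Put $f_0=0$. The set $X$ consists of the points $(ae_i,y)$ for $i\le k$ and $y\in Y$, together with the *probes*
$$x(j,r,\theta)=\big(a((1-\theta)e_1+\theta e_j),\ af_r\big),\qquad 2\le j\le k,\quad 0\le r\le d,\quad\theta\in\{0,\tfrac1d,\dots,1\}.$$
Then $rad(X)/\sqrt{\ell}\le\epsilon$ and $\ln n\le-\frac d2\ln(1-\rho^2)+o(d)$. The points $p_i=(ae_i,0)$ are among the probes.

*The loss.* For $u=(u_1,\dots,u_k)\in(\mathbf{R}^d)^k$, let $\|u\|_*=\min_z\max_i\|u_i-z\|$. This is a norm on the $(k-1)d$-dimensional space of tuples modulo a common translation. Draw an element uniformly from the ball of radius $\rho$ in that space, and represent it by a tuple $u$ with all $\|u_i\|\le\rho$. The centers $c_i=(ae_i,u_i)$ lie in $conv(X)$.

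Call a clustering good if an $\epsilon$-perturbation of $c$ induces it. Give loss $1$ to the clustering induced by $c$, with ties broken by index. It has $k$ clusters, since $p_i$ is assigned to $c_i$. Give loss $1+\delta$ to the other good clusterings and $2+\delta$ to all the rest. Then $X$ is $(\epsilon,\delta)$-CP clusterable, with a unique optimum.

*What a clustering reveals.* Let $c'_i=(v_i,w_i)$ be an $\epsilon$-perturbation of such centers, so that $\|c'_i-p_i\|<3\epsilon$. The squared distances from $x(j,r,\theta)$ to $p_1$, to $p_j$, and to any other $p_i$ are $a^2$ times
$$2\theta^2+\|f_r\|^2,\qquad 2(1-\theta)^2+\|f_r\|^2,\qquad\theta^2+(1-\theta)^2+1+\|f_r\|^2 .$$
All three expressions are at most $3$, and the third exceeds the smaller of the first two by at least $1$. The corresponding distances differ by more than $a/4>6\epsilon$. Hence the probe is assigned to $c'_1$ or $c'_j$. For the same reason, it goes to $c'_1$ when $\theta=0$ and to $c'_j$ when $\theta=1$. In particular, the cluster of $c'_i$ can be recognized as the one containing $p_i$.

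For $x=x(j,r,\theta)$ we have
$$\tfrac12\big(\|x-c'_1\|^2-\|x-c'_j\|^2\big)=\sigma_j\theta+a\langle f_r,w_j-w_1\rangle+b_j,$$
where $b_j$ does not depend on $r$ or $\theta$, and $\sigma_j=a\langle e_j-e_1,v_j-v_1\rangle$. Note that $|\sigma_j-2a^2|\le3a\epsilon$, so $a^2\le\sigma_j\le3a^2$.

This increasing function of $\theta$ has a zero $\theta_{j,r}\in(0,1)$, which the clustering confines to an interval of length $1/d$. Moreover,
$$\theta_{j,0}-\theta_{j,r}=a\langle f_r,w_j-w_1\rangle/\sigma_j .$$

Suppose that another perturbed tuple $(\tilde v_i,\tilde w_i)$, possibly coming from a different $u$, induces the same clustering. Then the vectors $(w_j-w_1)/\sigma_j$ and $(\tilde w_j-\tilde w_1)/\tilde\sigma_j$ differ by at most $2/(ad)$ in each coordinate. For large $d$, this gives
$$\|(w_j-w_1)-(\tilde w_j-\tilde w_1)\|\le\frac{2\sigma_j}{a\sqrt d}+\Big|\frac{\sigma_j}{\tilde\sigma_j}-1\Big|\,\|\tilde w_j-\tilde w_1\|\le\frac{6a}{\sqrt d}+\frac{6\epsilon}{a}\cdot6\epsilon\le\frac{37\epsilon^2}{a}.$$
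Therefore $\|w-\tilde w\|_*\le37\epsilon^2/a$, and so $\|u-\tilde w\|_*\le\epsilon(1+37\epsilon/a)$.

*Counting.* All $u$ for which a fixed clustering is good thus lie in a single $\|\cdot\|_*$-ball of radius $\epsilon(1+37\epsilon/a)$. By comparison of volumes, the clustering is good with probability at most
$$p=\Big(\frac{1+37\epsilon/a}{\sqrt e}\Big)^{(k-1)d}.$$
It follows that
$$\liminf_{d\to\infty}\frac{\ln(1/p)}{\ln n}\ge\frac{(k-1)(1-74\epsilon/a)}{-\ln(1-\rho^2)}$$
once $\epsilon/a<1/74$. As $\ell\to\infty$, the right side is $(1-o(1))(k-1)\ell/e$. Lemma 7 completes the proof. $\square$

### 6.2 Stable data

**THEOREM 6.** *Let $\ell\ge36$ and $s=\lfloor(\sqrt{\ell}-2)/4\rfloor$. A black-box algorithm that finds an optimal $k$-clustering of every $(rad(X)/\sqrt{\ell})$-stable input, with probability at least $1/2$, makes $\Omega(n^{(k-1)s})$ evaluations for fixed $k$ and $\ell$.*

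**PROOF.** Let $X$ be the standard basis of $\mathbf{R}^n$, so $rad(X)\le1$. Choose uniformly among the $\Omega(n^{(k-1)s})$ clusterings with $k-1$ clusters of size $s$ and one remaining cluster. Give the chosen clustering loss $1$ and all others loss $2$. Use its cluster means as centers.

A point of a cluster $S$ is at distance $\sqrt{1-1/|S|}$ from its own mean, and at distance $\sqrt{1+1/|T|}$ from the mean of another cluster $T$. At least one of $S,T$ has size $s$. The difference of these distances therefore exceeds $1/(2s+1)\ge2/\sqrt{\ell}$. By Lemma 1 the input is stable, and Lemma 7 applies with $\delta=0$. $\square$

### 6.3 The $k$-means loss

The $k$-means loss is the sum of squared distances from the points to the means of their clusters. We perturb the preceding example so that its optimal clusterings encode cliques.

**THEOREM 7.** *Given a graph $G=(V,E)$ and integers $k\ge2$ and $s\ge1$, put $q=(k-1)s$ and $\ell=289(s+1)^2$. In time polynomial in $|V|$, $k$ and $s$, one can construct $X\subseteq\{-1,0,1\}^m$ with the following property. If $G$ has a $q$-clique, then $X$ is $(rad(X)/\sqrt{\ell})$-stable for $k$-means, and a $q$-clique can be read off any optimal $k$-clustering.*

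**PROOF.** *Items and weights.* Let $P$ consist of anchors $a_1,\dots,a_{k-1}$ and of all triples $(i,j,v)$ with $1\le i\le k-1$, $1\le j\le s$ and $v\in V$. Put $M=|P|$.

Define a graph $G'$ on $P$. Join $a_i$ to every triple $(i,j,v)$. Join $(i,j,v)$ to $(i,j',v')$ when $j\ne j'$ and $vv'\in E$. Cliques of $G'$ have at most $s+1$ items. Call those with exactly $s+1$ items *full*. A full clique consists of some $a_i$ and one triple $(i,j,v)$ for each $j$.

Two triples *conflict* if their first entries differ and their vertices are equal or non-adjacent in $G$. Define a symmetric matrix $A$ with zero diagonal. Its entries are $1$ on edges of $G'$, $-M^2-1$ on conflicting pairs, and $-M^2$ on all other pairs from $P$.

Add an item $b$ with
$$A(b,x)=-2M^3-\sum_{y\in P}A(x,y)\le-M^2\qquad\text{for }x\in P.$$
Now every row indexed by $P$ has sum $-2M^3$. Let $B=\sum_{x,y}|A(x,y)|=O(M^5)$. Finally, add $7kB$ *dummy* items, all of whose entries are zero.

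*The data.* Put $\Lambda=4(s+1)B$. For each unordered pair $x,y$, create $|A(x,y)|$ coordinates in which $x$ equals $1$, $y$ equals the sign of $A(x,y)$, and all other items equal $0$. Then give each item private coordinates equal to $1$ until its squared norm is $\Lambda$.

The resulting set $X$ has Gram matrix $\Lambda I+A$. Write $A(S)=\sum_{x,y\in S}A(x,y)$ and $val(S)=A(S)/|S|$. The loss of a $k$-clustering $C$ is
$$\sum_{x\in X}\|x\|^2-\sum_{S\in C}\frac{\|\sum_{x\in S}x\|^2}{|S|}=(n-k)\Lambda-\sum_{S\in C}val(S).$$
So the optimal clusterings are those of largest total value.

*The optima.* A cluster containing a pair with a negative entry has $A(S)\le M(M-1)-2M^2<0$. In any other cluster, the $r$ non-dummy items are pairwise adjacent in $G'$, so $r\le s+1$ and $val(S)=r(r-1)/|S|$. Thus full cliques have value $s$, and every other cluster has value at most
$$\max\Big\{s-1,\ \frac{s(s+1)}{s+2}\Big\}\le s-\frac13 .$$

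Every $k$-clustering has a cluster with at least $7B$ dummies, and the value of that cluster lies in $[-\frac17,\frac17]$. A clustering made of $k-1$ full cliques and one remaining cluster therefore has total value at least $q-\frac17$. Any other has total value at most $q-\frac13+\frac17$, which is smaller. If $G$ has a $q$-clique, then clusterings of the first kind exist, so all optima are of that kind.

In such a clustering, the full cliques use distinct anchors. Let $T$ be their union. Its size is always $(k-1)(s+1)$, and the equal row sums give
$$A(X\setminus T)=A(X)+4M^3|T|+A(T).$$
Also, $A(T)$ is a constant minus twice the number of conflicting pairs in $T$. The optima are therefore exactly the choices of $T$ without conflicts. The $q$ triples of any such $T$ name a $q$-clique of $G$.

*Stability.* The squared distance from $x$ to the mean of $S$ is $\zeta^{\top}(\Lambda I+A)\zeta$, where $\zeta=\mathbf{1}_{\{x\}}-\mathbf{1}_S/|S|$. Here $|\zeta^{\top}A\zeta|\le B$. Also, $\|\zeta\|^2$ is $1-1/|S|$ if $x\in S$ and $1+1/|S|$ otherwise.

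Of any two optimal clusters, one has size $s+1$. So the squared distance from a point to another mean exceeds that to its own mean by at least
$$\frac{\Lambda}{s+1}-2B=\frac{\Lambda}{2(s+1)}.$$
Both distances are at most $2\sqrt\Lambda$, so they differ by at least $\sqrt\Lambda/(8(s+1))$. Since $rad(X)\le\sqrt\Lambda$, this exceeds $2\,rad(X)/\sqrt{\ell}$. Lemma 1 now gives stability. $\square$

An algorithm for stable $k$-means thus solves Clique: run it on $X$ for its stated time bound and check the output. Hence stable $k$-means is W[1]-hard with parameter $\ell$, already for $k=2$. Moreover, a running time of $f(k,\ell)(nm)^{o(k\sqrt{\ell})}$, with $f$ computable, would solve $q$-Clique in time $f'(q)|V|^{o(q)}$. Unless Clique has such an algorithm, the exponent of Theorem 4 has the right order even for $k$-means.

Theorem 1.8 in the arXiv version of [6] states a running time of $2^{\mathrm{poly}(k\gamma/(\alpha-1))}nm$ without a balance assumption. There, $\gamma$ is the ratio of the largest to the smallest distance between means. For $k=2$, our instances have $\gamma=1$ and $\alpha-1=\Omega(1/s)$. That statement therefore cannot hold for all $\alpha>1$ unless Clique has a randomized fixed-parameter algorithm. The balanced case is not affected.

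## 7. CONCLUSIONS

For black-box algorithms, the best exponent of $n$ has order $k\ell$ on CP clusterable data with $\delta>0$, and order $k\sqrt{\ell}$ on stable or DP clusterable data. Perturbing the centers and perturbing the distances are thus equivalent when the clustering must stay fixed, but have different computational costs when it may change.

Some gaps remain. For general CP clusterable data, the coefficient of $\ell$ lies between $(k-1)/e$ and $k/2$, and between $1/e$ and $1/2$ when $k=2$. We have not determined it. We have also not derandomized Algorithm 1.

## 8. REFERENCES

- [1] M. Ackerman and S. Ben-David. "Which Data Sets are 'Clusterable'? – A Theoretical Study of Clusterability." Manuscript. See also "Clusterability: A Theoretical Study," *AISTATS*, 2009.
- [2] N. Alon and B. Klartag. "Optimal Compression of Approximate Inner Products and Dimension Reduction." *FOCS*, 2017. arXiv:1610.00239.
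- [3] S. Ben-David. "Computational Feasibility of Clustering under Clusterability Assumptions." arXiv:1501.00437, 2015.
- [4] S. Ben-David, N. Eiron, and H.-U. Simon. "The Computational Complexity of Densest Region Detection." *J. Comput. Syst. Sci.* 64(1):22–47, 2002.
- [5] B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators.* Cambridge University Press, 1990.
- [6] A. Deshpande, A. Louis, and A. V. Singh. "On Euclidean $k$-Means Clustering with $\alpha$-Center Proximity." *AISTATS*, 2019. arXiv:1804.10827.
- [7] A. Dutta, A. Vijayaraghavan, and A. Wang. "Clustering Stable Instances of Euclidean $k$-means." *NIPS*, 2017. arXiv:1712.01241.
- [8] R. Eldan. "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme." *Geom. Funct. Anal.* 23:532–569, 2013.
- [9] D. Feldman, M. Monemizadeh, and C. Sohler. "A PTAS for $k$-Means Clustering Based on Weak Coresets." *SoCG*, 2007.
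- [10] A. Kumar, Y. Sabharwal, and S. Sen. "Linear-Time Approximation Schemes for Clustering Problems in Any Dimensions." *J. ACM* 57(2), 2010.
- [11] J. Liu. "Simple and Sharp Generalization Bounds via Lifting." arXiv:2508.18682, 2025.
- [12] G. Pisier. "Remarques sur un résultat non publié de B. Maurey." *Séminaire d'Analyse Fonctionnelle* 1980–1981, École Polytechnique, 1981.
- [13] A. D. Wyner. "Random Packings and Coverings of the Unit $n$-Sphere." *Bell System Technical Journal* 46:2111–2118, 1967.
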